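# Local polynomial regression for pooled response data below a detection limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conditional mean of a nonnegative response when specimens are pooled and the assay cannot measure pool averages at or below a limit $L$. Suppose that the response has a known upper bound and an unknown upper endpoint $b>L$. We show that random pools of a fixed size $c>b/(b-L)$ remove the detection limit at no cost in rate. Under standard local smoothness conditions, a local polynomial estimator has the same leading bias and the same order of variance as the estimator based on uncensored individual data. No regularity of the marginal response distribution is needed, although the constants depend on it. The result covers covariate regions in which no individual specimen is detectable, where individual assays and homogeneous pooling admit no consistent estimator. When $c<b/(b-L)$, the mean is in general not identified. For a class of unbounded responses that includes log-normal regression with a bounded, nonconstant log-scale mean, we prove identification from random pools of size at least three.

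## 1 Introduction

Biomonitoring studies pool specimens to save assays, and often for a second reason as well. An assay has a lower limit of detection, and a specimen below that limit may be lifted above it by the other members of its pool. What the laboratory then reports is a mixture of the concentration of interest with several unknown ones, and it reports the mixture only when it is large. It is not obvious how much can be recovered from such data without a model for the response distribution.

This use of pooling has been studied in parametric models. Vexler et al. (2006) compared sampling strategies through their information matrices and found that pooling helps for some detection limits and hurts for others. Mumford et al. (2006) treated ROC analysis for normal markers, and Schisterman et al. (2011) treated hybrid designs for normal and gamma markers. Without a detection limit, more flexible methods are available. They include the semiparametric regressions of Lin and Wang (2018) and Mou and Wang (2024), and the deconvolution estimators of Linton and Whang (2002) and Meister (2007). A separate literature in analysis asks when a measure is determined by its convolution powers on a half-line (Titchmarsh, 1926; Ostrovskii, 1985; Gorenflo and Hofmann, 1994; Kwaśnicki, 2020). Rates for the related Laplace deconvolution problem are known when the convolution kernel is given and behaves regularly at the end of its support (Abramovich et al., 2013).

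The closest work is that of Wang et al. (2020), who constructed local polynomial estimators under two designs. Random pooling ignores the covariate, whereas homogeneous pooling sorts individuals by it and pools neighbors. They found that homogeneous pooling is asymptotically as good as assaying everyone. Under random pooling, their marginal-integration estimator keeps the usual rate but has a larger variance. Detection limits are among their motivations but are absent from their model. We put the limit into the model and ask whether the mean function can be estimated nonparametrically where every individual specimen is undetectable. We have not found this question in the literature. The answer reverses the ranking of the two designs.

In this article, $N=cJ$ independent copies of $(X,Y)$, with $Y\ge0$, are divided into $J$ pools of fixed size $c$. The target is $m(x)=E(Y\mid X=x)$. For pool $j$ one observes the covariates $X_{j1},\dots,X_{jc}$ and
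$$
Z_j^\circ=\max(Z_j,L),\qquad Z_j=c^{-1}\sum_{k=1}^cY_{jk},
$$
where $L>0$ is known. We write $F$ for the law of $Y$ and $F_x$ for its conditional law given $X=x$. Our main result is that, if $Y$ has a known bound and upper endpoint $b>L$, random pools of size $c>b/(b-L)$ allow a smooth $m$ to be estimated at the uncensored rate. The law $F$ is unknown. It may be discrete, singular, or arbitrarily flat at $b$.

Section 2 constructs the estimator. Section 3 determines what the designs identify and gives the asymptotic theory. Section 4 treats unbounded responses, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 A local polynomial estimator under random pooling

In Sections 2 and 3 we assume the following.

**(C1)** $0\le Y\le B$ for a known $B$, and the upper endpoint $b$ of the support of $F$ exceeds $L$.

The quantity that governs the problem is the *effective detection limit*
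$$
L_c=cL-(c-1)b .
$$
It is negative exactly when $c>b/(b-L)$.

### 2.1 Pseudo responses that vanish on undetected pools

Under random pooling, the sum of the other responses in an individual's pool has law $W=F^{*(c-1)}$ and is independent of that individual. Define
$$
\mathcal Wg(y)=\int g(y+u)\,W(du).
$$
Then $E\{g(cZ_j)\mid X_{jk}=x\}=\int\mathcal Wg\,dF_x$. The marginal-integration estimator of Wang et al. (2020) is based on $g(s)=s-(c-1)E(Y)$, for which $\mathcal Wg(y)=y$. This choice cannot be evaluated on an undetected pool. We look instead for a bounded $g$ with
$$
g=0\ \text{ on }(-\infty,cL],\qquad \mathcal Wg(y)=y\ \text{ for }0\le y\le B. \tag{2.1}
$$
For such a function, $g(cZ_j)=g(cZ_j^\circ)$ is observed, and its regression on $X_{jk}$ is $m$. It plays the role of the unbiased transformations used for randomly censored data by Fan and Gijbels (1994).

As an example, let $F$ be uniform on $[0,1]$, with $B=1$, $c=2$ and $L\le1/2$. The function $g(s)=I(s>1)$ solves (2.1), so that
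$$
P(Z_j>1/2\mid X_{jk}=x)=m(x).
$$
This holds for any conditional laws with that marginal, even if all responses near $x$ are below $L$. Theorem 3.2 shows that (2.1) has a solution for every $F$ with $L_c<0$.

### 2.2 The calibrated estimator

Because $F$ is unknown, we reserve the first $n=\lceil J/\log J\rceil$ pools for estimating $g$. Let $\hat F$ be a measurable minimizer, over probability laws $G$ on $[0,B]$, of
$$
\sup_{t\ge cL}\Big|G^{*c}(t,\infty)-n^{-1}\sum_{j=1}^nI(cZ_j^\circ>t)\Big|.
$$
A minimizer exists because the criterion is lower semicontinuous on a weakly compact set. Put $\hat W=\hat F^{*(c-1)}$.

Let $\rho_{\eta,k}$ be the density of a sum of $k$ independent variables, each uniform on $[-\eta/k,\eta/k]$. Define
$$
\hat b=\max_{j\le n}Z_j^\circ,\qquad \hat\eta=\min\big[1,\{(c-1)\hat b-cL\}/8\big],\qquad \hat\rho=\rho_{\hat\eta,\lceil\log n\rceil}.
$$
Fix $\alpha\in(0,1/2)$. Among absolutely continuous functions $g$ that vanish outside $[cL+\hat\eta,\,cB+2]$ and have $g'\in L^2$, let $\tilde g$ minimize the strictly convex criterion
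$$
\sup_{0\le y\le B}\Big|\int(g*\hat\rho)(y+u)\,\hat W(du)-y\Big|+n^{-\alpha}\|g'\|_2^2 . \tag{2.2}
$$
Set $\hat g=\tilde g*\hat\rho$, or $\hat g=0$ if $\hat\eta\le0$. In either case $\hat g$ vanishes on $(-\infty,cL]$.

With a kernel $K$, a bandwidth $h$ and $K_h(t)=K(t/h)/h$, the *calibrated estimator* $\hat m(x)$ is the intercept of the minimizer of
$$
Q(\beta)=\sum_{j=n+1}^J\sum_{k=1}^c\Big\{\hat g(cZ_j^\circ)-\sum_{\ell=0}^p\beta_\ell(X_{jk}-x)^\ell\Big\}^2K_h(X_{jk}-x).
$$

## 3 Comparisons between pooling designs

### 3.1 Identification

The first theorem describes what the designs can reveal. Appendix A derives it from Titchmarsh's convolution theorem and a coupling.

**Theorem 3.1.** *Assume (C1).*

*(i) Under random pooling, a second law of $(X,Y)$ with $Y\ge0$ gives the same distribution of the data if and only if it has the same $X$-marginal and agrees with the true law on $\{Y>L_c\}$. In particular, the joint law is identified when $L_c\le0$. When $L_c>0$, replacing every $Y$ by $\max(Y,L_c)$ changes no censored average of at most $c$ responses, however the pools are chosen.*

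*(ii) Let $X$ have a positive density on an open interval $I$, and suppose that $Y\le b_I$ whenever $X\in I$, where $b_I\ge L$. Form a second law by redistributing mass of the conditional laws within $[0,\,cL-(c-1)b_I]$, for covariate values in a compact subinterval of $I$. Under homogeneous pooling with any fixed $c\ge1$, the total variation distance between the two distributions of the data tends to zero.*

If $L_c>0$, part (i) says that the data place $m(x)$ between $E\{YI(Y>L_c)\mid X=x\}$ and $E\{\max(Y,L_c)\mid X=x\}$ and say no more. The threshold $b/(b-L)$ for the pool size therefore cannot be lowered.

For part (ii), suppose that $Y\le L$ whenever $X\in I$, and that $m(x)>0$ at some $x\in I$. Multiply $Y$ by $1-\psi(X)$, where $0\le\psi\le1/2$ is smooth, compactly supported in $I$, and positive at $x$. This changes $m(x)$ while preserving $b$ and the smoothness of the model. Under homogeneous pooling or individual assays, no estimator is consistent for both laws.

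### 3.2 Asymptotic bias and variance

Identification by itself gives no rate. To obtain one we need an exact bounded solution of (2.1), together with stability under errors in $F$. For a law $G$ on $[0,B]$, put
$$
d(G)=\sup_{t\ge cL}\big|G^{*c}(t,\infty)-F^{*c}(t,\infty)\big| .
$$
Constants denoted by $C$ in the next two theorems depend on $F$, $c$, $L$ and $B$. Appendices B and C prove the two parts of the first.

**Theorem 3.2.** *Assume (C1) and $c>b/(b-L)$.*

*(i) For every polynomial $P$ there is a $g\in C_c^\infty(\mathbb R)$ that vanishes on $(-\infty,cL]$ and satisfies $\mathcal Wg=P$ on $[0,B]$.*

*(ii) There is a finite $C$ such that, for every probability law $G$ on $[0,B]$,*
$$
\Big|\int y\,G(dy)-\int y\,F(dy)\Big|\le C\,d(G).
$$
*Consequently, under random pooling, $\int y\,\hat F(dy)-E(Y)=O_P(n^{-1/2})$.*

The limit distribution of $\hat m(x)$ requires three more conditions, all of the kind used for individual data.

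**(C2)** $X$ has a density $f_X$ that is continuous and positive near $x$, and $m$ has $p+1$ continuous derivatives near $x$.

**(C3)** The map $x'\mapsto F_{x'}$ is weakly continuous at $x$, and $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)>0$.

**(C4)** $K$ is a bounded symmetric density supported in $[-1,1]$. Also $h\to0$, $Nh\to\infty$ and $Nh^{2p+3}=O(1)$.

Let $\pi_p(t)=(1,t,\dots,t^p)^{\mathrm T}$ and $\mathbf S=\int\pi_p\pi_p^{\mathrm T}K$. The equivalent kernel is $K^*(t)=e_1^{\mathrm T}\mathbf S^{-1}\pi_p(t)K(t)$, where $e_1=(1,0,\dots,0)^{\mathrm T}$. For a fixed function $g$, write $v_g(x)=\operatorname{Var}\{g(cZ_j)\mid X_{j1}=x\}$. Appendix D proves the following theorem.

**Theorem 3.3.** *Assume (C1), $c>b/(b-L)$ and random pooling, and let $J\to\infty$.*

*(i) There is a finite $C$ such that, with probability tending to one,*
$$
\|\hat g\|_\infty+\|\hat g'\|_2\le C,\qquad \sup_{0\le y\le B}|\mathcal W\hat g(y)-y|\le Cn^{-\alpha}.
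$$

*(ii) If (C2)–(C4) also hold and $(p+1)/(2p+3)<\alpha<1/2$, then*
$$
\Big\{\frac{Nhf_X(x)}{v_{\hat g}(x)\int K^{*2}}\Big\}^{1/2}
\Big\{\hat m(x)-m(x)-\frac{h^{p+1}m^{(p+1)}(x)}{(p+1)!}\int t^{p+1}K^*(t)\,dt\Big\}
$$
*converges in distribution to $N(0,1)$. Moreover, $\sigma^2(x)/2\le v_{\hat g}(x)\le C^2$ with probability tending to one.*

The bias term in Theorem 3.3-(ii) is that of the local polynomial estimator based on $N$ uncensored individual responses. The variance differs only in that $v_{\hat g}(x)$ replaces $\sigma^2(x)$. Taking $h\asymp N^{-1/(2p+3)}$ gives
$$
\hat m(x)-m(x)=O_P\{N^{-(p+1)/(2p+3)}\},
$$
which is the optimal rate for uncensored data (Stone, 1980). For the local linear estimator the rate is $N^{-2/5}$. The conditions allow all responses near $x$ to be undetectable.

### 3.3 Further remarks

The two designs differ in who can lift a small response above the limit. A homogeneous pool contains only neighbors, so the relevant endpoint is the local one, $b_I$. A random pool may contain anyone, so the relevant endpoint is $b$. The heterogeneity that inflates the variance in Wang et al. (2020) is here the source of the information. Adding a known amount of analyte would also lift a specimen, but Theorem 3.3 needs neither the added amounts nor their distribution to be known.

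Exact solvability of (2.1) is a range condition of the kind that governs regular estimation of functionals (van der Vaart, 1991). Titchmarsh's theorem and duality give only approximate solutions, whose norms might diverge. Theorem 3.2-(i) shows that the range condition holds automatically when $L_c<0$. The proof uses the margin $-L_c$ to accommodate a smoothing function of very short support. That function is chosen to cancel the zeros of the Laplace transform of $W$ that obstruct inversion and to compensate for its small values elsewhere.

The cost of the detection limit appears in the constants. Any solution of (2.1) satisfies $E\{g(cZ_j)\}=E(Y)$, and hence
$$
E\{g^2(cZ_j)\}\ge\{E(Y)\}^2/P(Z_j>L).
$$
The pseudo responses must therefore be highly variable when few pools are detected.

## 4 Unbounded responses

One might expect an unbounded response to be the easiest case, since formally $L_c=-\infty$. This is false without further conditions. For heavy-tailed responses, however, dependence on the covariate restores identification. Appendix E proves both statements.

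**Theorem 4.1.** *Consider random pooling with any $L>0$.*

*(i) For every $c\ge2$ there are two laws of $Y\ge0$ with finite exponential moments of some positive order and different means that, when $Y$ is independent of $X$, give the same distribution of the data.*

*(ii) Let $c\ge3$. Suppose that $a_k=E(Y^k)$ is finite and positive for all $k$, and that $a_{k+1}/(ka_k)\to\infty$. Suppose also that, for some set $\mathcal A$ with $P(X\in\mathcal A)>0$, the ratio $E(Y^k\mid X\in\mathcal A)/a_k$ does not converge to one. Then the law of $(X,Y)$ is identified among all laws with $Y\ge0$.*

Part (ii) applies when $\log Y=\nu(X)+\sigma\varepsilon$, where $\sigma>0$, $\varepsilon$ is standard normal and independent of $X$, and $\nu(X)$ is bounded and nondegenerate. Indeed, $a_k=e^{k^2\sigma^2/2}E\{e^{k\nu(X)}\}$. For $\mathcal A=\{\nu\le t\}$ with $0<P(X\in\mathcal A)<1$, the ratio of moments tends to zero. If such a log-normal model is true, it is thus identified without being assumed.

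## 5 Discussion

For bounded responses, random pooling lowers the detection limit from $L$ to $cL-(c-1)b$ at all covariate values. Once this number is negative, a single transformation of the censored pool averages restores the usual bias and variance order of local polynomial regression. Homogeneous pooling, which is preferable without censoring, reveals nothing further about a region in which all responses are undetectable.

Our results are asymptotic for a fixed law. We claim neither uniformity over $F$ nor efficiency of $\hat g$. We prove no rate at the boundary $c=b/(b-L)$ or for unbounded responses. The model has equal aliquots and no assay error. Finally, $\hat F$ solves a nonconvex problem, and we have not studied its computation or the finite sample behavior of $\hat m$. A natural next step is to choose the pool size and the solution of (2.1) so as to minimize $v_g(x)$.

## Appendix A: Proof of Theorem 3.1

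We use Titchmarsh's theorem in the following form (Hörmander, 1990, Theorem 4.3.3). For nonzero compactly supported finite signed measures, the upper endpoint of the support of a convolution is the sum of the upper endpoints of the factors.

### A.1 Random pooling

Suppose that a pool of size $c'\le c$ contains a response that is at most $L_c$. Both before and after each $Y$ is replaced by $\max(Y,L_c)$, its sum is at most
$$
L_c+(c'-1)b=c'L-(c-c')(b-L)\le c'L .
$$
Other pools are unaffected by the replacement. This proves the last statement of (i). Since $L_c<b$, two laws that agree on $\{Y>L_c\}$ have the same endpoint, so it also proves the "if" statement.

Conversely, let a second law with $Y$-marginal $G$ give the same distribution of the data. The $X$-marginals agree. Because $b>L$, the endpoint of $G$ is also $b$. The measure
$$
G^{*c}-F^{*c}=(G-F)*\sum_{k=0}^{c-1}G^{*k}*F^{*(c-1-k)}
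$$
vanishes on $(cL,\infty)$, and the sum on the right has endpoint $(c-1)b$. Hence $G-F$ vanishes on $(L_c,\infty)$.

For a Borel set $\mathcal A$, let $F_{\mathcal A}=P(X\in\mathcal A,\,Y\in\cdot)$, and define $G_{\mathcal A}$ likewise. Then
$$
(G_{\mathcal A}-F_{\mathcal A})*W=\{G_{\mathcal A}*G^{*(c-1)}-F_{\mathcal A}*W\}-G_{\mathcal A}*\{G^{*(c-1)}-W\}.
$$
The first term on the right vanishes on $(cL,\infty)$ because the data have the same distribution. The second vanishes beyond $b+L_c+(c-2)b=cL$. By Titchmarsh's theorem, $G_{\mathcal A}=F_{\mathcal A}$ on $(L_c,\infty)$.

### A.2 Homogeneous pooling

Let $I'$ be the compact subinterval. Couple the two samples so that the covariates agree, and so that responses differ only if the covariate is in $I'$ and both responses are at most $cL-(c-1)b_I$. With probability tending to one, each component of $I\setminus I'$ contains at least $c$ covariates. On this event every pool that meets $I'$ lies in $I$. A pool containing an altered response then has sum at most $cL$ under both laws, so the two data sets coincide. ∎

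## Appendix B: Proof of Theorem 3.2-(i)

Covariates play no role in Appendices B and C, and there $z=x+iy$ denotes a complex variable. For a compactly supported measure or function $\nu$, write $M_\nu(z)=\int e^{zs}\nu(ds)$. The Laplace transform of a function $v$ on $[0,\infty)$ is $\int e^{-zs}v(s)\,ds$.

### B.1 A local inversion lemma

We use the multiplier theorem of Beurling and Malliavin (1962), in the form given by Mashreghi et al. (2006). If $\Omega\ge0$ is Lipschitz on $\mathbb R$ and $\int\Omega(t)(1+t^2)^{-1}dt<\infty$, then for every $r>0$ there is a nonzero function in $L^2[0,r]$ whose Fourier transform is bounded in modulus by $e^{-\Omega}$.

**Lemma B.1.** *Let $W$ be any compactly supported probability measure, with upper endpoint $a$, and let $\eta,T>0$. There are real functions $g_0,\chi\in C_c^\infty(\mathbb R)$ such that $g_0=0$ on $(-\infty,a-\eta]$, $\chi$ is supported in $[0,\eta]$, $\int\chi=1$, and*
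$$
\mathcal Wg_0=\chi\quad\text{on }(-\infty,T].
$$

Convolution quotients with denominators of short support go back to Boehme (1973). Here $\chi$ is allowed to change sign.

For the proof, put $r=\eta/4$. Fix a Schwartz function $\kappa$ with integral one whose Fourier transform is supported in $[-1,1]$. Choose $\delta>0$ so that
$$
50\delta\le\eta,\qquad 32\delta r^{-1}\int|t\kappa(t)|\,dt\le1/2 . \tag{B.1}
$$

### B.2 Choice of a contour

The entire function $w(z)=e^{-az}M_W(z)$ is bounded by one on $x\ge0$. Let $z_j=x_j+iy_j$ be its zeros in $x>0$, listed with multiplicity. Its canonical factorization (Garnett, 2007, Chapter II) has no singular factor. Indeed, $w$ is analytic across the imaginary axis, and $w(x)\ge W[a-s,a]\,e^{-sx}$ for every $s>0$. Therefore, for $x>0$,
$$
-\log|w(z)|=\frac x\pi\int\frac{-\log|w(it)|}{|z-it|^2}\,dt+\frac12\sum_j\log\Big(1+\frac{4xx_j}{|z-z_j|^2}\Big). \tag{B.2}
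$$

Choose $t_j\in\{y_j-x_j,\,y_j+x_j\}$ with $|t_j|=|y_j|+x_j$. Then $|t_j|\ge|z_j|$ and $|z_j-it_j|=\sqrt2\,x_j$. Let $\tau$ be the sum of the measure $-\pi^{-1}\log|w(it)|\,dt$ and atoms of mass $x_j$ at the points $t_j$. Logarithmic integrability and the Blaschke condition give $\int(1+t^2)^{-1}\tau(dt)<\infty$. Define
$$
\Psi(z)=\int\frac{\tau(dt)}{|z-it|^2},\qquad E_\lambda=\{z:x>0,\ \Psi(z)>\lambda\}.
$$
We claim that, for every $\lambda>0$,
$$
\iint_{E_\lambda}\frac{dx\,dy}{1+|z|^2}<\infty. \tag{B.3}
$$
This is a form of the minimum principle of Beurling (1965), and we include a short proof.

First suppose that $\tau$ is finite. The function $U_x(y)=x\Psi(x+iy)$ is $\pi$ times the Poisson integral of $\tau$. Thus $\mathcal I(x,s)=\int\{U_x(y)-s\}_+dy$ is at most $\pi\tau(\mathbb R)$ for $s>0$. It is nonincreasing in $x$, by Jensen's inequality and the semigroup property. Let $\ell(x)$ be the Lebesgue measure of $\{y:\Psi(x+iy)>\lambda\}$. For $k\in\mathbb Z$,
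$$
\begin{aligned}
\mathcal I(2^k,\lambda2^k)-\mathcal I(2^{k+1},\lambda2^{k+1})
&\ge\mathcal I(2^{k+1},\lambda2^k)-\mathcal I(2^{k+1},\lambda2^{k+1})\\
&\ge\lambda2^k\ell(2^{k+1}).
\end{aligned}
$$
Sum over $k$. Since $\ell$ is nonincreasing, the area of $E_\lambda$ is at most $2\pi\tau(\mathbb R)/\lambda$.

For general $\tau$, consider the annulus $2^k\le|z|<2^{k+1}$, and let $D_k=\{t:2^{k-1}\le|t|\le2^{k+2}\}$. The part of $\tau$ outside $D_k$ contributes at most $C\int(4^k+t^2)^{-1}\tau(dt)=o(1)$ to $\Psi$ on the annulus. For large $k$, the area of $E_\lambda$ in the annulus is therefore at most $4\pi\tau(D_k)/\lambda$. Dividing by $4^k$ and summing proves (B.3).

Now define
$$
\omega(y)=\max\big[1,\ \sup\{x'-|y-y'|:x'+iy'\in E_\delta\}\big].
$$
By dominated convergence, $\Psi(z)\to0$ as $z\to\infty$ in the sector $|y|\le x$. Hence $x'\le C+|y'|$ on $E_\delta$, and $\omega(y)\le C+|y|$. In particular $\omega$ is finite and 1-Lipschitz.

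If $z'\in E_\delta$ and $0<x<x'-|y-y'|$, then $|z-z'|\le\sqrt2\,x'$, so $|z-it|\le3|z'-it|$ for all real $t$. Thus $\{1<x<\omega(y)\}\subset E_{\delta/9}$. On this set $1+|z|^2\le C(1+y^2)$. From (B.3), the definition of $\omega$ and the continuity of $\Psi$, we obtain
$$
\int\frac{\omega(y)}{1+y^2}\,dy<\infty,\qquad \Psi(z)\le\delta\ \text{ whenever }x\ge\omega(y). \tag{B.4}
$$

Let $D=\{x\ge2\omega(y)\}$, and let $\Gamma$ be its boundary, oriented upward. Let $\Lambda$ consist of the zeros with $x_j\ge\omega(y_j)$, and let $\Theta$ be their Blaschke product, with $\Theta=1$ if $\Lambda$ is empty. For $z\in D$ and $z_j\notin\Lambda$,
$$
2x_j<2\omega(y_j)\le x+2|y-y_j|\le x_j+\sqrt5\,|z-z_j| .
$$
It follows that $|z-it_j|\le(1+\sqrt{10})|z-z_j|\le5|z-z_j|$. The term of (B.2) belonging to $z_j$ is therefore at most $50xx_j/|z-it_j|^2$. By (B.4),
$$
|w(z)/\Theta(z)|\ge e^{-50\delta x},\qquad z\in D. \tag{B.5}
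$$

### B.3 Cancelling the zeros beyond the contour

We next find a function of short support whose transform is divisible by $\Theta$. This is an elementary case of the Toeplitz kernel problem studied by Makarov and Poltoratski (2010).

Suppose that $\Lambda$ is nonempty. For real $t$, let $z_k$ be a point of $\Lambda$ nearest to $it$. For every $z_j\in\Lambda$,
$$
|z_k-it_j|\le|z_k-it|+|it-z_j|+\sqrt2\,x_j\le4|it-z_j| .
$$
Consequently,
$$
|\Theta'(it)|=\sum_{z_j\in\Lambda}\frac{2x_j}{|it-z_j|^2}\le32\Psi(z_k)\le32\delta .
$$
The bound $|\Theta'(it)|\le32\delta$ is trivial when $\Lambda$ is empty.

Let $\mathcal U$ be the unitary operator on $L^2(\mathbb R)$ with Fourier multiplier $\Theta(it)$. By the Paley–Wiener theorem, it maps $L^2[0,\infty)$ into itself. Let $\mathcal U_r$ be the operator whose multiplier is the convolution of $\Theta(i\,\cdot)$ with $r\kappa(r\,\cdot)$. The derivative bound and (B.1) give $\|\mathcal U-\mathcal U_r\|\le1/2$. Both $\mathcal U_r$ and its adjoint are convolutions with distributions supported in $[-r,r]$.

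If $v\in L^2[2r,\infty)$, then $\mathcal U_r^*v$ vanishes on $(-\infty,r)$. The restriction of $\mathcal U^*v$ to $[r,\infty)$ thus has norm at least $\|v\|_2/2$. The map
$$
L^2[r,\infty)\to L^2[2r,\infty),\qquad v\mapsto(\mathcal Uv)|_{[2r,\infty)},
$$
has an adjoint that is bounded below, so it is onto. We may therefore choose $v_1\in L^2[r,\infty)$ such that $\chi_1=\mathcal U(1_{[0,r]}+v_1)$ vanishes on $[2r,\infty)$.

The function $\chi_1$ is nonzero and is supported in $[0,2r]$. Let $\phi_1$ be its Laplace transform. Then $\phi_1/\Theta$ is the Laplace transform of the square integrable function $1_{[0,r]}+v_1$. It is bounded on $D$, because $x\ge2$ there.

### B.4 Proof of Lemma B.1

Put $A=32(T+1+50\delta)$. By (B.4) and the multiplier theorem, there is a nonzero $\chi_2\in L^2[0,r]$ whose Laplace transform satisfies $|\phi_2(it)|\le e^{-A\omega(t)}$.

If $0<x\le2\omega(y)$, then $\omega(t)\ge x/4$ on the interval $|t-y|\le x/4$. Seen from $z$, this interval has harmonic measure $(2/\pi)\arctan(1/4)>1/8$. The Poisson inequality for $\log|\phi_2|$ gives
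$$
|\phi_2(z)|\le e^{-(T+1+50\delta)x},\qquad 0\le x\le2\omega(y). \tag{B.6}
$$

Take any nonzero smooth $\chi_3$ supported in $[0,r]$. Its Laplace transform $\phi_3$ is $O\{(1+|z|)^{-k}\}$ on $x\ge0$ for every $k$. Let
$$
\chi=\chi_1*\chi_2*\chi_3,\qquad \phi=\phi_1\phi_2\phi_3,\qquad q=\phi/w .
$$
Then $\chi$ is smooth, nonzero and supported in $[0,\eta]$. The function $q$ is analytic in a neighborhood of $D$. By (B.5) and (B.6), for every $k$,
$$
|q(z)|\le C_k|z|^{-k}e^{50\delta x}\ \text{ on }D,\qquad |q(z)|\le C_k|z|^{-k}e^{-(T+1)x}\ \text{ on }\Gamma .
$$
The second bound shows that
$$
g_0(s)=\frac1{2\pi i}\int_\Gamma e^{z(s-a)}q(z)\,dz
$$
is smooth on $s<a+T+1$. If $s\le a-\eta$, the first bound and (B.1) make the integrand $O(|z|^{-2})$ throughout $D$. Closing the contour to the right then gives $g_0(s)=0$.

For $s<T+1$, Fubini's theorem yields
$$
\mathcal Wg_0(s)=\frac1{2\pi i}\int_\Gamma e^{zs}\phi(z)\,dz=\chi(s).
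$$
In the last step we moved $\Gamma$ to the imaginary axis and applied Fourier inversion. The move is justified by (B.6) and the decay of $\phi_3$.

It remains to normalize. If $\int\chi=0$, replace $g_0$ and $\chi$ by their primitives from $-\infty$. This preserves the identity and the support conditions, and it divides $\phi$ by $z$. After finitely many such steps, $\int\chi\ne0$. Divide both functions by this integral and take real parts. Finally, cut off $g_0$ smoothly between $a+T$ and $a+T+1/2$. ∎

### B.5 Construction of the pseudo response

From now on let
$$
a=(c-1)b,\qquad \eta=\min(1,-L_c/8),\qquad T=B+4,
$$
and let $g_0,\chi$ be given by Lemma B.1. Note that $a\ge cL+8\eta$. Fix $\psi\in C_c^\infty(\mathbb R)$ that is supported in $[-3\eta,\infty)$ and equals one on $[-2\eta,B+\eta]$.

Convolution with $\chi$ preserves the degree and leading coefficient of a polynomial. Hence $P=\chi*P_1$ for some polynomial $P_1$. Set $g=g_0*(\psi P_1)$. For $s\le B+\eta$, the value of $\mathcal Wg=(\mathcal Wg_0)*(\psi P_1)$ at $s$ involves $\mathcal Wg_0$ only on $(-\infty,T]$. Therefore
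$$
g=0\ \text{ on }(-\infty,cL+4\eta],\qquad \mathcal Wg=P\ \text{ on }[-\eta,B+\eta]. \tag{B.7}
$$
This proves Theorem 3.2-(i). ∎

Below, $g^*$ denotes this function for $P(s)=s$, cut off smoothly between $cB+1$ and $cB+2$. The cutoff does not affect (B.7).

## Appendix C: Proof of Theorem 3.2-(ii)

### C.1 A stability lemma

**Lemma C.1.** *Under the conditions of Theorem 3.2, for every fixed $A>0$ and as $\epsilon\to0$,*
$$
\sup_{G:\,d(G)\le\epsilon}\ \sup_{|t|\le A\log(1/\epsilon)}|M_G(it)-M_F(it)|\le\epsilon^{1-o(1)},
$$
*where $G$ ranges over probability laws on $[0,B]$.*

We use three standard facts about subharmonic functions (Hörmander, 1990, Section 4.1; Ransford, 1995, Chapter 2).

1. A sequence on $\mathbb C$ that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ and almost everywhere to a subharmonic function $u$. Along such a subsequence, $\limsup\sup_Eu_n\le\sup_Eu$ for every compact $E$ (Hartogs' lemma).
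2. An inequality between subharmonic functions that holds almost everywhere on an open set holds everywhere on it.
3. If $u\not\equiv-\infty$ is bounded above on vertical strips, then $\sup_yu(x+iy)$ is a finite convex function of $x$ (the three-lines theorem).

Take any sequences with $d(G_n)\le\epsilon_n\to0$. Put $R=R_n=\log(1/\epsilon_n)$ and $\Delta=G_n-F$. It suffices to prove the bound along a subsequence, and we may assume $\Delta\ne0$. For absolutely continuous $\theta$ vanishing on $(-\infty,cL]$, integration by parts gives
$$
\Big|\int\theta\,d(G_n^{*c}-F^{*c})\Big|\le\epsilon_n\int_{cL}^{cB}|\theta'| . \tag{C.1}
$$

### C.2 A bound with some positive exponent

For each $c$th root of unity $\zeta$, define
$$
u_{n,\zeta}(z)=R^{-1}\log|M_{G_n}(Rz)-\zeta M_F(Rz)|\le B\max(x,0)+R^{-1}\log2 .
$$
If $u_{n,1}\to-\infty$ locally uniformly, there is nothing to prove. For $\zeta\ne1$ and real $x>0$, both transforms are positive, so
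$$
|M_{G_n}(Rx)-\zeta M_F(Rx)|\ge\operatorname{dist}\{\zeta,[0,\infty)\}\,M_F(Rx).
$$
Also $R^{-1}\log M_F(Rx)\to bx$. We can thus pass to a subsequence on which every $u_{n,\zeta}$ converges to a subharmonic $u_\zeta$. By Hartogs' lemma,
$$
u_\zeta(x)\ge bx\qquad(\zeta\ne1,\ x>0). \tag{C.2}
$$
We may also assume that $R^{-1}\log|M_F(Rz)|$ converges. Its limit is at most $bx$ on the right half-plane and equals $b$ at $z=1$. By the maximum principle, it equals $bx$ on that half-plane.

Apply (C.1) to $\theta(s)=e^{zs}-e^{z\min(s,cL)}$. For $x\ge0$ this gives
$$
|M_{G_n}^c(z)-M_F^c(z)|\le2e^{cLx}+\epsilon_ncB|z|e^{cBx}.
$$
The left side is $\prod_\zeta|M_{G_n}-\zeta M_F|$, and any two of these factors have sum at least $|\zeta-\zeta'||M_F|$. On the strip $\Sigma=\{0<x<1/(cB)\}$ we therefore have
$$
\sum_\zeta u_\zeta\le cLx,\qquad \max(u_\zeta,u_{\zeta'})\ge bx\quad(\zeta\ne\zeta'). \tag{C.3}
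$$

The sets $\{z\in\Sigma:u_\zeta(z)<bx\}$ are open by upper semicontinuity. By (C.3) and $L<b$, they are disjoint and cover $\Sigma$. Since $\Sigma$ is connected, one of them is all of $\Sigma$, and (C.2) shows that it is the one with $\zeta=1$. The first inequality in (C.3) now yields $u_1\le L_cx$ on $\Sigma$.

The function $H(x)=\sup_yu_1(x+iy)$ is finite and convex, and it is bounded above on $x\le0$. Hence it is continuous and nondecreasing. As $L_c<0$, it follows that $\gamma=-H(0)>0$. By Hartogs' lemma, for every fixed $A$,
$$
\sup_{|t|\le AR}|M_\Delta(it)|\le e^{-\gamma R+o(R)}. \tag{C.4}
$$

### C.3 Improving the exponent to one

We have $G_n^{*c}-F^{*c}=c\,\Delta*W+\Delta*\Delta*V$, where $V$ is a positive measure of mass $c(c-1)/2$. Let $\theta\in C_c^\infty$ vanish on $(-\infty,cL]$. By (C.1) and Fourier inversion,
$$
c\Big|\int\mathcal W\theta\,d\Delta\Big|\le\epsilon_n\|\theta'\|_1+c^2\int|M_\theta(-it)|\,|M_\Delta(it)|^2\,dt. \tag{C.5}
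$$

Let $k=\lceil R\rceil$ and $\rho=\rho_{\eta,k}$. This is Ehrenpreis' device for localizing in space and frequency together. The density $\rho$ is symmetric and supported in $[-\eta,\eta]$, and
$$
|M_\rho(it)|\le\Big(\frac{k}{\eta|t|}\Big)^k\le e^{-k}\qquad\text{for }|t|\ge ek/\eta. \tag{C.6}
$$

For real $y$, let $\theta_y$ be the convolution of $g_0$ with $s\mapsto e^{iys}(\psi*\rho)(s)$. The function $\psi*\rho$ is supported in $[-4\eta,\infty)$ and equals one on $[-\eta,B]$. Thus $\theta_y$ vanishes on $(-\infty,cL]$, and
$$
\mathcal W\theta_y(s)=M_\chi(-iy)\,e^{iys},\qquad0\le s\le B .
$$
Moreover, uniformly in $y$ and $n$,
$$
\|\theta_y'\|_1\le\|g_0'\|_1\|\psi\|_1,\qquad |M_{\theta_y}(-it)|\le\|\psi\|_1\,|M_{g_0}(-it)|\,|M_\rho\{i(y-t)\}| .
$$
The function $M_{g_0}(-it)$ is integrable. Split the integral in (C.5) at $|t-y|=ek/\eta$, using (C.4) on the inner part and (C.6) on the outer part. With $\gamma'=\min(1,2\gamma)$, we obtain for every fixed $A$
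$$
\sup_{|y|\le AR}|M_\chi(-iy)M_\Delta(iy)|\le e^{-\gamma'R+o(R)}. \tag{C.7}
$$

To remove the factor $M_\chi$, fix $z$ with $x<0$, and let $P_z(t)$ be the Poisson kernel of the left half-plane. There $|M_\Delta|\le2$. The Poisson inequality and (C.7) give
$$
u_{n,1}(z)\le-\gamma'\int_{-A}^AP_z(t)\,dt+o(1)+C_z\int\frac{\big|\log|M_\chi(-is)|\big|}{R^2+s^2}\,ds .
$$
The Laplace transform of $\chi$ is bounded and not identically zero in the right half-plane. Its log-modulus on the axis is thus integrable against $(1+s^2)^{-1}$, and the last term tends to zero by dominated convergence.

Letting $n\to\infty$ and then $A\to\infty$ shows that $u_1\le-\gamma'$ on $x<0$. By continuity of $H$, we get $\gamma\ge\min(1,2\gamma)$. Since $\gamma>0$, this forces $\gamma\ge1$. Now (C.4) proves Lemma C.1. ∎

### C.4 The mean

Take $\theta=g^**\rho$ in (C.5). By (B.7) and the symmetry of $\rho$, we have $\mathcal W\theta(s)=s$ on $[0,B]$. Lemma C.1 and (C.6) give
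$$
\Big|\int s\,\Delta(ds)\Big|\le C\epsilon_n+\epsilon_n^{2-o(1)}=O(\epsilon_n)
$$
for all sequences with $d(G_n)\le\epsilon_n\to0$.

If the inequality of Theorem 3.2-(ii) failed for every $C$, there would be laws $G_n$ whose means differ from that of $F$ by amounts $\delta_n>n\,d(G_n)$. Since $\delta_n\le B$, the choice $\epsilon_n=\delta_n/n$ contradicts the last display.

Finally, $d(\hat F)$ is at most twice the Kolmogorov distance between $F^{*c}$ and the empirical law of $cZ_1,\dots,cZ_n$. Hence $d(\hat F)=O_P(n^{-1/2})$, which proves the last assertion. ∎

## Appendix D: Proof of Theorem 3.3

### D.1 The estimated transformation

We have $\hat b\le b$, and $\hat b\to b$ in probability. With probability tending to one, therefore,
$$
\eta/2\le\hat\eta\le\eta,\qquad d(\hat F)\le n^{-1/2}\log n .
$$
Work on this event, and put $k=\lceil\log n\rceil$. For $|t|\le2ek/\eta$, Lemma C.1 gives
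$$
|M_{\hat W}(it)-M_W(it)|\le(c-1)|M_{\hat F}(it)-M_F(it)|\le n^{-1/2+o(1)}.
$$
For larger $|t|$, the bound (C.6) with $\hat\eta$ in place of $\eta$ gives $|M_{\hat\rho}(it)|\le1/n$.

Every $g$ admissible in (2.2) satisfies $\|g\|_\infty+\int|M_g(it)|\,dt\le C\|g'\|_2$, by the Cauchy–Schwarz and Plancherel relations and the bounded support. Since $\alpha<1/2$, Fourier inversion shows that, for large $n$ and all admissible $g$,
$$
\sup_y\Big|\int(g*\hat\rho)(y+u)\,(\hat W-W)(du)\Big|\le n^{-\alpha}\|g'\|_2 . \tag{D.1}
$$

The function $g^*$ is admissible, and $\mathcal W(g^**\hat\rho)(y)=y$ on $[0,B]$. By (D.1), the criterion (2.2) is at most $Cn^{-\alpha}$ at $g^*$, and hence also at $\tilde g$. It follows that $\|\tilde g'\|_2\le C$ and that the first term of (2.2) at $\tilde g$ is at most $Cn^{-\alpha}$. Applying (D.1) to $\tilde g$ proves part (i).

### D.2 Bias and variance of $\hat m(x)$

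The remaining pools are independent of $\hat g$. By conditioning, it suffices to prove part (ii) with $\hat g$ replaced by any deterministic sequence $g_J$ that vanishes on $(-\infty,cL]$ and satisfies the bounds in part (i). Write
$$
m_J(x')=\int\mathcal Wg_J\,dF_{x'},\qquad v_{g_J}(x')=\int\mathcal W(g_J^2)\,dF_{x'}-m_J^2(x').
$$
Then $\sup|m_J-m|\le Cn^{-\alpha}$. The functions $g_J$ are uniformly bounded and equicontinuous. By (C3) and the Arzelà–Ascoli theorem, $v_{g_J}$ is continuous at $x$ uniformly in $J$. Conditioning on the individual's own response gives
$$
C^2\ge v_{g_J}(x)\ge\operatorname{Var}\{\mathcal Wg_J(Y)\mid X=x\}\to\sigma^2(x).
$$

Let $N'=c(J-n)$, so that $N'/N\to1$, and let $t_{jk}=(X_{jk}-x)/h$. Sums below run over $j>n$ and $1\le k\le c$. We have $\hat m(x)=\sum\ell_{jk}\,g_J(cZ_j)$, where
$$
\ell_{jk}=\frac{e_1^{\mathrm T}\hat{\mathbf S}^{-1}\pi_p(t_{jk})K(t_{jk})}{N'h},\qquad
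\hat{\mathbf S}=\frac1{N'h}\sum\pi_p(t_{jk})\pi_p(t_{jk})^{\mathrm T}K(t_{jk}).
$$
The covariates are independent and $Nh\to\infty$. Hence $\hat{\mathbf S}\to f_X(x)\mathbf S$ in probability and $\sum|\ell_{jk}|=O_P(1)$. The weights reproduce polynomials of degree $p$, so Taylor's theorem gives
$$
\sum\ell_{jk}m_J(X_{jk})=m(x)+\frac{h^{p+1}m^{(p+1)}(x)}{(p+1)!}\int t^{p+1}K^*(t)\,dt+o_P(h^{p+1})+O_P(n^{-\alpha}).
$$
Condition (C4) implies $(Nh)^{1/2}=O\{N^{(p+1)/(2p+3)}\}$ and $(Nh)^{1/2}h^{p+1}=O(1)$. Both remainders are thus $o_P\{(Nh)^{-1/2}\}$.

The rest of $\hat m(x)$ equals $(N'h)^{-1}e_1^{\mathrm T}\hat{\mathbf S}^{-1}\sum_j\xi_j$, where
$$
\xi_j=\sum_{k=1}^c\pi_p(t_{jk})K(t_{jk})\{g_J(cZ_j)-m_J(X_{jk})\}.
$$
The vectors $\xi_j$ are independent, centered and uniformly bounded. In their covariance, terms with $k\ne k'$ are $O(h^2)$, because they require two independent covariates to fall within $h$ of $x$. Therefore
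$$
\operatorname{Cov}(\xi_j)=ch\Big\{f_X(x)\,v_{g_J}(x)\int\pi_p\pi_p^{\mathrm T}K^2+o(1)\Big\}.
$$
Lindeberg's condition holds because $N'h\to\infty$. The central limit theorem and Slutsky's lemma complete the proof. ∎

## Appendix E: Proof of Theorem 4.1

### E.1 Two indistinguishable laws

Consider the functions
$$
f_\epsilon(s)=\{(2-s)^{-1}+\epsilon(1-s)\}^{1/c}=f_0(s)\{1+\epsilon(1-s)(2-s)\}^{1/c}.
$$
The coefficients $p_k$ of $f_0$ are positive and satisfy $p_{k+1}/p_k=(k+1/c)/\{2(k+1)\}\ge1/(2c)$. For small $\epsilon>0$, Cauchy's estimate on $|s|=4c$ shows that the last factor is $1+\sum_{i\ge0}q_is^i$, with real coefficients $|q_i|\le C\epsilon(4c)^{-i}$.

The $k$th coefficient of $f_\epsilon$ therefore differs from $p_k$ by at most $2C\epsilon p_k$. Since $f_\epsilon(1)=1$, it follows that, for small $\epsilon$, $f_\epsilon$ is the generating function of a law with geometrically decaying tail. Its mean is $(1-\epsilon)/c$.

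Let $Y/L$ have generating function $f_0$ or $f_\epsilon$. Because $f_\epsilon^c-f_0^c=\epsilon(1-s)$, the two laws of $cZ_j$ differ only at $0$ and $L$. Both values are undetected.

### E.2 Identification through the covariate

The argument combines Prony's method with meromorphic continuation. The latter device also appears in Kwaśnicki (2020) and the work cited there.

We work in the field of meromorphic functions on the open left half-plane. Let $\mathcal Q$ be the subfield of functions that extend meromorphically to $\mathbb C$. Put
$$
f(z)=E(e^{zY}),\qquad f_{\mathcal A}(z)=E(e^{zY}\mid X\in\mathcal A),\qquad r=f_{\mathcal A}/f .
$$

We first show that $r$ is not a root of a monic quadratic over $\mathcal Q$. In particular, this gives $r\notin\mathcal Q$. Suppose instead that $(r-q_1)^2=q_2$ with $q_1,q_2\in\mathcal Q$. All moments of $Y$ are finite, so $r$ is infinitely differentiable on $(-\infty,0]$. For a large integer $l$, the function $z^{2l}q_2$ is then the square of a smooth function on some interval $(-\delta,0]$. Hence $q_2$ is either zero or of even order at the origin, and it has a meromorphic square root there.

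It follows that $r$ agrees, just to the left of the origin, with a function meromorphic at the origin. That function is analytic, because $r(0)=1$. The Taylor coefficients of $r$ thus satisfy $r_0=1$ and $|r_i|\le C^i$.

Put $d_k=a_k/k!$. Since $d_{k+1}/d_k\to\infty$, we have $\sum_{i=1}^kC^id_{k-i}=o(d_k)$. Leibniz' rule applied to $f_{\mathcal A}=rf$ gives
$$
E(Y^k\mid X\in\mathcal A)/k!=\sum_{i=0}^kr_id_{k-i}=d_k\{1+o(1)\},
$$
contrary to the hypothesis.

Now let a second law give the same distribution of the data, and mark its transforms with a tilde. Condition on the first $k$ members of a pool having covariates in $\mathcal A$. The two laws of the pool sum then differ by a signed measure on $[0,cL]$. Since $c\ge3$, the functions
$$
E_k=f^cr^k-\tilde f^c\tilde r^k,\qquad k=0,1,2,3,
$$
all extend to entire functions. They satisfy
$$
E_{k+2}=(r+\tilde r)E_{k+1}-r\tilde rE_k\quad(k=0,1),\qquad E_0E_2-E_1^2=-f^c\tilde f^c(r-\tilde r)^2 .
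$$
If $r\ne\tilde r$, these two linear equations can be solved for $r+\tilde r$ and $r\tilde r$, which then lie in $\mathcal Q$. This would make $r$ a root of a monic quadratic over $\mathcal Q$.

Hence $r=\tilde r$ and $E_1=rE_0$. As $r\notin\mathcal Q$, we must have $E_0=0$. Positivity on the negative axis gives $f=\tilde f$, and then $f_{\mathcal A}=\tilde f_{\mathcal A}$.

Finally, for any Borel set $\mathcal B$, let $D_{\mathcal B}$ be the difference between the values of $E\{e^{zY}I(X\in\mathcal B)\}$ under the two laws. By the same conditioning argument, $D_{\mathcal B}f^{c-1}$ and $D_{\mathcal B}f_{\mathcal A}f^{c-2}$ extend to entire functions. If $D_{\mathcal B}\ne0$, their ratio would put $r$ in $\mathcal Q$. Thus $D_{\mathcal B}=0$ for every $\mathcal B$, and the joint laws agree. ∎
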